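# The Limits of Norm Preservation at Initialization in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently wide ReLU layer with He initialization approximately preserves the norm of its input. Arpit & Bengio (2019) gave finite widths that suffice and left the improvement of their bounds open. We determine how far these bounds can be improved when the weight matrix may have any distribution. For $N$ samples of unrestricted dimension, distortion $\epsilon$ and failure probability $\delta$, the optimal width is $(10-16/\pi+o(1))\,\epsilon^{-2}\log(N/\delta)$. This is less than half of what He initialization needs, and it is attained by subtracting the mean row from a He matrix. We also find: i) the optimal failure exponent at every ratio of width to input dimension; ii) the optimal constant for an entire subspace of inputs, which is a spin glass ground state energy; iii) the optimal accumulation of error in deep networks with isotropic layers, which improves on He initialization by a factor of 11; and iv) the exact asymptotic trade-off between the forward and backward variances of a square layer. All the lower bounds come from one spectral inequality for the odd part of the squared ReLU.

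## 1 Introduction

A good initialization keeps signals from exploding or vanishing. Preserving norms in expectation only fixes the scale of the weights. At finite width, it is the fluctuation around this expectation that decides how much over-parameterization is needed.

Arpit & Bengio (2019) studied this fluctuation for the initialization of He et al. (2015). Their Lemma 2 implies that a layer of width
$$
m=\left(\tfrac{32}{3}+o(1)\right)\epsilon^{-2}\log(N/\delta)
$$
preserves the squared norms of $N$ inputs within $1\pm\epsilon$ with probability $1-\delta$. They call this *activation norm equality*, and they consider its extensions to subspaces, deep networks and gradients. They describe He initialization as optimal, and observe experimentally that their width bound is loose.

We ask for the best guarantee of this kind over **all** weight distributions. The answer is governed by two constants,
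$$
\kappa=3-\frac8\pi\approx0.454,\qquad \kappa'=3-\frac2\pi\approx2.363 .
$$
A sharper analysis of He initialization only reduces $32/3$ to $10$. Changing the distribution reduces it to $4+2\kappa\approx4.907$, and no distribution does better. For a square layer of width $n$, the least possible variance of the squared activation norm is asymptotically $\kappa/n$, compared with $5/n$ for He initialization. The initialization that attains it has backward variance $\kappa'/n$, and reducing this further necessarily harms the forward pass.

Our variance lower bounds hold at every width. The statements about probabilities are asymptotic, and each theorem specifies its limit.

## 2 Relation with Existing Work

Kane et al. (2011) prove lower bounds for linear Johnson–Lindenstrauss maps by testing a fixed matrix on a random input, and we use the same reduction. Burr et al. (2018) find the sharp linear threshold $4\epsilon^{-2}\log(1/\delta)$. This is the closest precedent for our main result. In the linear problem the error law depends only on the singular values. With a ReLU it also depends on the lengths and mutual angles of the rows.

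Hanin & Rolnick (2018) identify the sum of reciprocal widths as the quantity controlling norm fluctuations. Hanin & Nica (2020) show that the log squared norm in a network of depth $L$ and width $n$ with i.i.d. symmetric weights is asymptotically Gaussian with variance $5L/n$. These works analyze given ensembles, whereas we optimize over ensembles.

The ingredients of our constructions are familiar. Orthogonal weights were advocated by Saxe et al. (2014), mirrored pairs of neurons appear in the looks-linear initialization of Balduzzi et al. (2017), and subtracting the mean pre-activation is part of layer normalization (Ba et al., 2016). Our contribution is to identify the optimal combination and prove that nothing else is better.

Xia & Zhou (2025) prove a lower bound on the bi-Lipschitz condition number of any ReLU layer, which wide Gaussian layers approach. We study the rate at which norm distortion vanishes with width, for which i.i.d. Gaussian weights are not optimal.

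For rows of equal length, minimizing our variance is an energy problem on the sphere. Optimality of the regular simplex is classical when there are few enough points (see Cohn & Kumar, 2007). We need unequal lengths, more rows than dimensions, and tail probabilities. Lemma 1(i) below is a form of the Schur product majorization of Bapat & Sunder (1985). Lemma 3 follows the ideas of second order Poincaré inequalities (Chatterjee, 2009) and martingale embeddings (Eldan et al., 2020).

## 3 Theoretical Results

A layer with $n$ inputs, width $m$ and zero bias is a matrix $R\in\mathbb R^{m\times n}$. Write
$$
F_R(u)=\|\mathrm{ReLU}(Ru)\|^2 .
$$
The layer *preserves* $u$ if $|F_R(u)-\|u\|^2|\le\epsilon\|u\|^2$. An *initialization* is any distribution of $R$ chosen without seeing the data. If $m\ge2n$, stacking $I$ and $-I$ preserves every norm exactly, so we assume $2\le m<2n$. Set
$$
p=\max(m-n,0),\quad r=m-2p,\quad M=\frac p2+\frac r{2+\kappa},\quad M_0=\frac p2+\frac{r-1}{2+\kappa}.
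$$
Let $\Pi_r=I_r-\mathbf 1\mathbf 1^T/r$. We use two constructions.

* **Centered He initialization** is $R=\sqrt{m/(m-1)}\,\Pi_mW$, where $W$ has i.i.d. $\mathcal N(0,2/m)$ entries.
* **Centered orthogonal initialization** first applies a Haar orthogonal matrix to the input. If $u'$ and $u''$ are the first $r$ and the next $p$ coordinates of the result, the pre-activation is
$$
Ru=\sqrt{\frac{2n}{M_0}}\left(\frac{\Pi_ru'}{\sqrt{2+\kappa}},\ \frac{u''}2,\ -\frac{u''}2\right).
$$
For a square layer this is $R=\sqrt{2n/(n-1)}\,\Pi_nU$ with $U$ Haar.

Section 3.1 treats the forward pass, first for one input and then for finite datasets, infinite datasets and deep networks. Section 3.2 treats the backward pass. Proofs not given here are in the appendix.

### 3.1 Activation Norm Equality

Fix $R$, and put $A=R/\sqrt{2n}$, $\Sigma=AA^T$ and $g\sim\mathcal N(0,I_n)$. With $\omega(y)=y|y|$, the identity $2\,\mathrm{ReLU}(y)^2=y^2+\omega(y)$ gives
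$$
f(g):=\frac{F_R(g)}n=\|Ag\|^2+\sum_i\omega((Ag)_i). \tag{1}
$$
The norm and direction of $g$ are independent. Hence, for $u$ uniform on the unit sphere,
$$
\mathbb EF_R(u)=\operatorname{tr}\Sigma,\qquad (n+2)\,\mathbb EF_R(u)^2=n\,\mathbb Ef^2. \tag{2}
$$

Let $c_k$ be the squared coefficient of the $k$th orthonormal Hermite polynomial in $\omega$. Only odd $k$ occur. The fourth and absolute third moments of a Gaussian give $\sum_kc_k=3$ and $c_1=8/\pi$, so $\sum_{k\ge3}c_k=\kappa$.

Write row $i$ of $A$ as $\sqrt{w_i}\,\hat a_i$ with $\hat a_i$ a unit vector, and let $\rho_{ij}=\langle\hat a_i,\hat a_j\rangle$. Orthogonality of Hermite polynomials gives
$$
\operatorname{Var}f=2\|\Sigma\|_F^2+\sum_{k\text{ odd}}c_k\sum_{i,j}w_iw_j\rho_{ij}^k. \tag{3}
$$
Centering removes the term $k=1$ at the cost of one neuron. Mirroring removes all odd terms at the cost of half the neurons. The next two lemmas show that the terms $k\ge3$ cannot be removed more cheaply.

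For a positive semidefinite (PSD) matrix $S$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, define
$$
\Lambda(S)=\sum_{i=1}^m\lambda_i\lambda_{m+1-i}.
$$

**Lemma 1.** *Let $S$ be an $m\times m$ PSD matrix with trace $t$.*

*(i) If $Q$ is PSD with unit diagonal, then $\sum_{i,j}S_{ij}^2Q_{ij}\ge\Lambda(S)$.*

*(ii) $\|S\|_F^2+\Lambda(S)\ge2t^2/m$.*

*(iii) If $S$ has rank at most $n$, then $2\|S\|_F^2+\kappa\Lambda(S)\ge t^2/M$.*

**Proof.** (i) Let $e_a$ be orthonormal eigenvectors of $S$. The left side equals $\sum_{a,b}\lambda_a\lambda_bD_{ab}$, where
$$
D_{ab}=(e_a\odot e_b)^TQ(e_a\odot e_b)\ge0
$$
and $\odot$ is the entrywise product. The matrix $D$ is symmetric, and $\sum_bD_{ab}=\sum_ie_a(i)^2Q_{ii}=1$. By Birkhoff's theorem, $D$ is an average of permutation matrices. The rearrangement inequality finishes the proof.

(ii) The left side is $\frac12\sum_i(\lambda_i+\lambda_{m+1-i})^2$. Apply Cauchy–Schwarz.

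(iii) The last $p$ eigenvalues vanish. Let the first $p$ sum to $t_1$ and the middle $r$ sum to $t_2$. The first group contributes at least $2t_1^2/p$, and is absent if $p=0$. The middle group contributes
$$
(2-\kappa)\sum\lambda_i^2+\frac\kappa2\sum(\lambda_i+\lambda_{m+1-i})^2\ge(2+\kappa)\frac{t_2^2}r .
$$
By Cauchy–Schwarz the total is at least $(t_1+t_2)^2/M$. $\square$

For tail bounds we will need to freeze a few input directions, so we state the variance bound conditionally. Split $[n]$ into sets $I$ and $J$. Let $A_J$ consist of the columns in $J$, and put $\Sigma_J=A_JA_J^T$.

**Lemma 2.** *For odd $k\ge3$, the Hermite component of degree $k$ of $f-\mathbb E[f\mid g_I]$ has variance at least $c_k\Lambda(\Sigma_J)$. In particular,*
$$
\operatorname{Var}f\ge2\|\Sigma\|_F^2+\kappa\Lambda(\Sigma).
$$

**Proof.** Write $\rho=\rho_I+\rho_J$, where the summands are the Gram matrices of the $\hat a_i$ restricted to $I$ and to $J$. The variance in question is $c_k\,w^T(\rho^{\odot k}-\rho_I^{\odot k})w$. The polynomial
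$$
(a+b)^k-a^k-b^2(a+b)^{k-2}
$$
has nonnegative coefficients. By the Schur product theorem, the variance is therefore at least $c_k\sum_{i,j}(\Sigma_J)_{ij}^2\rho_{ij}^{k-2}$. Apply Lemma 1(i) with $Q=\rho^{\odot(k-2)}$. For the last claim take $I=\emptyset$ in (3). $\square$

These lemmas determine the least possible variance up to the effect of one neuron.

**Theorem 1.** *Every initialization with $\mathbb EF_R(u)=1$ for all unit vectors $u$ satisfies*
$$
\sup_{\|u\|=1}\operatorname{Var}F_R(u)\ge\frac{n/M-2}{n+2}.
$$
*Centered orthogonal initialization has mean $1$ and variance at most $(n/M_0-2)/(n+2)$ at every unit vector.*

If $m\to\infty$ and $m/n\to\alpha\in[0,2)$, both bounds equal $(v(\alpha)+o(1))/m$, where
$$
v(\alpha)=\lim\left(\frac mM-\frac{2m}n\right)=
\begin{cases}\kappa+2(1-\alpha),&0\le\alpha\le1,\\[4pt]
\dfrac{2\kappa\alpha(2-\alpha)}{2+\kappa(\alpha-1)},&1\le\alpha<2.\end{cases}
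$$

A lower bound on variance does not by itself rule out very light tails. For that we use a Gaussian approximation.

**Lemma 3.** *Consider a sequence of functions $H$ of standard Gaussian vectors, of any dimensions. Suppose that $\nabla H$ is $b$-Lipschitz and $\operatorname{Var}H=\sigma^2>0$.*

*(i) If $b/\sigma\to0$, then $(H-\mathbb EH)/\sigma$ converges in law to $\mathcal N(0,1)$.*

*(ii) If $z\to\infty$ and $zb/\sigma\to0$, then for either sign*
$$
\Pr\big(\pm(H-\mathbb EH)>z\sigma\big)=e^{-(1+o(1))z^2/2}.
$$

Let $\delta^*(m,n,\epsilon)$ be the infimum, over all initializations, of $\sup_u\Pr(R\text{ does not preserve }u)$. Our main result is its exponent.

**Theorem 2.** *If $\epsilon\to0$, $m\epsilon^2\to\infty$ and $m/n\to\alpha\in[0,2)$, then*
$$
\delta^*(m,n,\epsilon)=\exp\left(-(1+o(1))\frac{m\epsilon^2}{2v(\alpha)}\right).
$$
*Centered orthogonal initialization attains this exponent. Whatever the value of $n$, the failure probabilities of centered He and He initialization have the same form, with $v(\alpha)$ replaced by $2+\kappa$ and by $5$ respectively.*

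The difficulty is that an arbitrary matrix may have singular values too large for Lemma 3. We show that they either cause failure on their own or carry a vanishing share of the trace. In the second case we freeze their directions and apply Lemma 2 to the rest.

**Corollary 1.** *Let $\epsilon\to0$ and $N/\delta\to\infty$, with $\delta\le1/2$. Consider the least width for which, in every input dimension, some initialization preserves any fixed set of $N$ inputs with probability at least $1-\delta$. This width is*
$$
\left(10-\frac{16}\pi+o(1)\right)\frac{\log(N/\delta)}{\epsilon^2},
$$
*and centered He initialization attains it.*

We next consider infinite datasets. Lemma 3 of Arpit & Bengio (2019) preserves a $d$-dimensional subspace with width of order $\epsilon^{-2}d\log(d/\epsilon)$. To state the optimal replacement, define
$$
C_\infty=\left[\frac12\inf_\phi\int_0^1\left(\Big(4+\frac8\pi\arcsin t\Big)\phi(t)+\frac1{\phi(t)}\right)dt\right]^2 .
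$$
The infimum is over continuous, positive, nonincreasing, concave functions on $[0,1]$. Minimizing pointwise gives a lower bound, and constant $\phi$ gives an upper bound:
$$
5.41<\left(\int_0^1\sqrt{4+\tfrac8\pi\arcsin t}\,dt\right)^2\le C_\infty\le8-\frac8\pi<5.46 .
$$

**Theorem 3.** *Fix $c>0$ and $\delta\in(0,1)$, and let $m=\lceil cd/\epsilon^2\rceil$. Say that an initialization succeeds if, for every fixed $d$-dimensional subspace, it preserves all vectors of that subspace with probability at least $1-\delta$. For $d\ge d_0(c,\delta)$ and $\epsilon\le\epsilon_0(c,\delta,d)$:*

*(i) if $c>C_\infty$, centered He initialization succeeds;*

*(ii) if $c<C_\infty$ and $n\ge m^2$, no initialization succeeds;*

*(iii) He initialization succeeds if $c>8$ and does not succeed if $c<8$.*

Finally, consider a deep network $h^l=\mathrm{ReLU}(W^lh^{l-1})$ with $h^0=x\ne0$ and square layers of width $n$. Depth only matters under some restriction, because identity layers pass nonnegative activations unchanged. We call the initialization *isotropic* if the joint law of $(W^1U^1,\dots,W^LU^L)$ is the same for all fixed orthogonal matrices $U^1,\dots,U^L$. This includes Gaussian, Haar orthogonal and both centered initializations. It allows arbitrary gains and dependence between layers.

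**Theorem 4.** *Let $n\to\infty$ and $L/n\to T\in(0,\infty)$. For every sequence of isotropic initializations and every $a>0$,*
$$
\limsup\Pr\left(\left|\log\frac{\|h^L\|^2}{\|x\|^2}\right|\le a\right)\le\Pr\big(|\mathcal N(0,\kappa T)|\le a\big).
$$
*Equality holds for independent centered orthogonal layers multiplied by $e^{\kappa/(4n)}$.*

The corresponding variance for He initialization is $5T$ (Hanin & Nica, 2020). At the same width and the same limiting spread, the optimal isotropic network is thus $5/\kappa\approx11.02$ times deeper.

### 3.2 Gradient Norm Equality

The norm of a weight gradient is the product of an activation norm and the norm of a back-propagated error. We now ask whether a layer can be optimal for both factors. As in the backward analysis of Arpit & Bengio (2019), we use square layers and an incoming error that is independent of the layer.

Let $u$ and $z$ be independent uniform unit vectors, independent of $R\in\mathbb R^{n\times n}$. Define the forward and backward gains
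$$
Y=\|\mathrm{ReLU}(Ru)\|^2,\qquad Y'=\big\|R^T\big(\mathbf 1(Ru>0)\odot z\big)\big\|^2 .
$$
Both have mean $\mathbb E\|R\|_F^2/(2n)$.

**Theorem 5.** *For every initialization with $\mathbb EY=1$, there is $s\in[0,1]$ such that*
$$
(n+2)\operatorname{Var}Y\ge(1-s)\kappa+2s,\qquad
(n+2)\operatorname{Var}Y'\ge(1-s)\kappa'+2s .
$$
*For every $s\in[0,1]$, some sequence of isotropic initializations attains both bounds as $n\to\infty$.*

The extremal layers mirror a fraction $s$ of their neurons and center the rest. Since $\kappa<2<\kappa'$, centering is best for activations and mirroring is best for errors. No initialization is asymptotically best for both.

## 4 Tightness of Bounds

The following constants come from the theorems and from formulas (3) and (7). We report no experiments. The first table gives the width of one layer when the input dimension is unrestricted.

| | Finite data: $m\epsilon^2/\log(N/\delta)$ | Subspace: $m\epsilon^2/d$ |
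|---|---|---|
| Bounds of Arpit & Bengio | $32/3$ | order $\log(d/\epsilon)$ |
| He initialization | $10$ | $8$ |
| Centered He (optimal) | $10-16/\pi\approx4.907$ | $C_\infty\in(5.41,5.46)$ |

The second table gives limiting variances for a square layer.

| | $n\operatorname{Var}Y$ | $n\operatorname{Var}Y'$ |
|---|---|---|
| He | $5$ | $5$ |
| Orthogonal | $3$ | $3$ |
| Mirrored orthogonal rows | $2$ | $2$ (optimal) |
| Centered orthogonal | $0.454$ (optimal) | $2.363$ |

## 5 Conclusion

We found the optimal constants for activation norm equality in a ReLU layer, over all weight distributions and for both finite and infinite datasets. More than half of the forward variance of He initialization comes from a linear term that centering removes. In high input dimension the remainder is unavoidable. Our deep lower bound is restricted to isotropic initializations, our backward result concerns one layer, and Theorem 3 takes $\epsilon\to0$ before $d\to\infty$. The optimal constants outside these settings remain open.

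# Appendix

## A Proofs

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use the following published facts. The letter $C$ denotes absolute constants.

**(F1)** A nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\Pr(|P|\le\eta\|P\|_{L^2})\le C\sqrt\eta$ (Carbery & Wright, 2001).

**(F2)** A locally Lipschitz vector-valued map $\Psi$ satisfies $\mathbb E\|\Psi(g)-\mathbb E\Psi(g)\|^4\le C\,\mathbb E\|D\Psi(g)\|_F^4$ (Pisier, 1986).

**(F3)** Adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955).

**(F4)** Let $Q_\theta(X)=\sup_y\Pr(y\le X\le y+\theta)$. Independent real variables satisfy $Q_\theta(\sum X_l)\le C\big(\sum(1-Q_\theta(X_l))\big)^{-1/2}$ (Rogozin, 1961).

**(F5)** Let $\xi$ be a polynomial with nonnegative coefficients, $\xi(0)=0$ and $\xi''(0)>0$. Let $Z_\xi$ be the centered Gaussian process on $S^{d-1}$ with covariance $\xi(\langle x,y\rangle)$. As $d\to\infty$, in probability,
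$$
\frac{\max|Z_\xi|}{\sqrt d}\to\mathcal E(\xi):=\frac12\inf_\phi\left[\xi'(0)\phi(0)+\int_0^1\left(\xi''\phi+\frac1\phi\right)\right],
$$
with $\phi$ as in the definition of $C_\infty$ (Chen & Sen, 2017; Jagannath & Tobasco, 2017). By rotation invariance, the linear term acts as the external field of those papers, with squared strength $\xi'(0)$.

Fact (F5) extends to power series with $\xi'(1)<\infty$ by truncation. If $\chi$ is the discarded tail, then $\chi(1)-\chi(t)\le\chi'(1)(1-t)$, so the Sudakov–Fernique inequality gives $\mathbb E\max Z_\chi\le\sqrt{d\chi'(1)}$. In the variational formula, near-minimizers are uniformly bounded, because $\xi''\ge\xi''(0)$ and $\max\phi\le2\int\phi$. So truncation changes $\mathcal E$ by $O(\chi'(1))$.

### A.1 Proofs for Forward Pass

Whenever a fixed matrix is tested on Gaussian inputs, we rotate the input so that the columns of $A$ are orthogonal. Let $\mu_1,\dots,\mu_n$ be their squared lengths. Put
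$$
H(g)=f(g)-\frac{\|g\|^2}n,\qquad H_e(g)=\frac{H(g)+H(-g)}2=\sum_j\Big(\mu_j-\frac1n\Big)g_j^2 .
$$
The layer fails to preserve $g$ exactly when $|H|>\epsilon\|g\|^2/n$. If $\operatorname{tr}\Sigma=1$, then $\mathbb EH=0$ and $\operatorname{Var}H=\operatorname{Var}f-2/n$.

The gradient $\nabla f=4A^T\mathrm{ReLU}(Ag)$ is Lipschitz. Almost everywhere $\nabla^2f=4A^TDA$, where $D$ is diagonal with entries in $\{0,1\}$.

**Proof of Theorem 1.** Lemmas 1(iii) and 2 give $\mathbb Ef^2\ge(\operatorname{tr}\Sigma)^2(1+1/M)$ for each $R$. The hypothesis gives $\mathbb E\operatorname{tr}\Sigma=1$. By (2) and Jensen's inequality, the average over $u$ of $\operatorname{Var}F_R(u)$ is at least $\frac n{n+2}(1+1/M)-1$. This is the lower bound.

For the construction, the Haar matrix turns a fixed unit input into a uniform one. The nonzero eigenvalues of $\Sigma$ are $\lambda=1/((2+\kappa)M_0)$, with multiplicity $r-1$, and $1/(2M_0)$, with multiplicity $p$. They sum to $1$.

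Mirrored rows cancel in the odd part of (1). If $r=1$, the remaining row is zero. Otherwise the centered rows have $w_i=\lambda(r-1)/r$ and mutual correlations $-1/(r-1)$. Their inner sum in (3) is
$$
rw_1^2\big(1-(r-1)^{1-k}\big),
$$
which vanishes for $k=1$ and is at most $(r-1)\lambda^2$ for $k\ge3$. Thus
$$
\operatorname{Var}f\le(2+\kappa)(r-1)\lambda^2+\frac p{2M_0^2}=\frac1{M_0},
$$
and (2) gives the upper bound. $\square$

**Proof of Lemma 3.** Realize the Gaussian vector as $B_1$ for a Brownian motion $B$. Then
$$
H-\mathbb EH=\int_0^1\varphi_t(B_t)\cdot dB_t,\qquad \varphi_t(x)=\mathbb E\nabla H(x+B_1-B_t).
$$
The quadratic variation $V=\int_0^1\|\varphi_t(B_t)\|^2dt$ has mean $\sigma^2$. Each $\varphi_t$ is $b$-Lipschitz, so $\sqrt V$ is $b$-Lipschitz in the Cameron–Martin norm of the path. Therefore $\sigma-b\le\mathbb E\sqrt V\le\sigma$, and
$$
\Pr\big(|\sqrt V-\mathbb E\sqrt V|>y\big)\le2e^{-y^2/(2b^2)}.
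$$

By the Dambis–Dubins–Schwarz theorem, $H-\mathbb EH=\beta(V)$ for a real Brownian motion $\beta$. Fix $\theta\in(0,1)$ and suppose $b\le\theta\sigma/6$. Separate the event $|V-\sigma^2|>\theta\sigma^2$, and apply the Brownian maximal inequality on both sides of time $\sigma^2$. This gives
$$
\Pr\big(|H-\mathbb EH-\beta(\sigma^2)|>y\sigma\big)\le2e^{-\theta^2\sigma^2/(72b^2)}+4e^{-y^2/(2\theta)}. \tag{4}
$$
For (i), fix $y$, pass to the limit, and then let $\theta\to0$.

For (ii), fix $\eta\in(0,1/4)$ and take $y=\eta z$ and $\theta=\eta^3$. The right side of (4) is eventually at most $6e^{-2z^2}$. Up to this negligible error, either tail lies between the standard Gaussian tails at $(1+\eta)z$ and $(1-\eta)z$. Let $\eta\to0$. $\square$

**Proof of Theorem 2.** Write $q=m\epsilon^2$ and $v=v(\alpha)>0$. The chi-square bound
$$
\Pr\big(|\|g\|^2/n-1|>\sqrt\epsilon\big)\le2e^{-n\epsilon/8}
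$$
is negligible on our scale, because $n\epsilon/q\to\infty$. It therefore suffices to estimate $\Pr(|H|>\epsilon')$ for $\epsilon'=\epsilon(1\pm\sqrt\epsilon)$.

*Attainment.* For centered orthogonal initialization, $H$ has mean zero and variance $(v+o(1))/m$, and its gradient is $O(1/m)$-Lipschitz. Lemma 3(ii) applies with $z=\epsilon'/\sigma$, since $zb/\sigma=O(\epsilon)$.

For centered He and He initialization, $F_R(u)$ at a fixed unit vector has the law of $f$ with $\Sigma=\Pi_m/(m-1)$ and $\Sigma=I_m/m$ respectively. By (3), the variances are $(2+\kappa+o(1))/m$ and $5/m$. Apply Lemma 3(ii) to $f$.

*Lower bound.* Suppose the bound fails. Average over a uniform input and then fix the matrix. Along a subsequence we obtain matrices and a constant $\zeta>0$ with
$$
\Pr(|H|>\epsilon')\le e^{-(1+\zeta)q/(2v)},\qquad\epsilon'=\epsilon(1+\sqrt\epsilon). \tag{5}
$$
By symmetry, $\Pr(|H_e|>\epsilon')$ is at most twice this bound. Fact (F1) then gives $\|H_e\|_{L^2}=O(\epsilon)$, so $\operatorname{tr}\Sigma\to1$. Define
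$$
K=\min(q,\epsilon^{-1/2}),\qquad I=\{j:\mu_j>K/m\},\qquad\tau=\sum_{j\in I}\mu_j,
$$
and let $J$ be the complement of $I$. Then $K\to\infty$ and eventually $|I|\le2m/K$.

*Step 1: $\tau\to0$.* Suppose $\tau\ge\tau_0>0$ along a subsequence. The variable $X=\sum_{j\in I}(\mu_j-1/n)g_j^2$ eventually has positive coefficients and mean at least $\tau_0/2$. Since $\mathbb EX^2\le3(\mathbb EX)^2$, the Paley–Zygmund inequality gives $\Pr(X\ge\tau_0/4)\ge1/12$.

Multiply $g_I$ by $\sqrt{1+s}$, where $s=12\epsilon'/\tau_0$. This replaces $H_e$ by $H_e+sX$. Under the dilated law, the event $|H_e|>\epsilon'$ thus has probability at least $1/12-o(1)$. The density of that law relative to the original has second moment $(1-s^2)^{-|I|/2}$. By Cauchy–Schwarz,
$$
\Pr(|H_e|>\epsilon')\ge\big(\tfrac1{12}-o(1)\big)^2(1-s^2)^{|I|/2}=e^{-o(q)} .
$$
This contradicts (5).

*Step 2: the remaining directions carry enough variance.* Put $t=\operatorname{tr}\Sigma_J$, so that $t\to1$, and let $\sigma^2=\operatorname{Var}(H\mid g_I)$. Lemmas 2 and 1(iii) give
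$$
\mathbb E\sigma^2\ge2\sum_{j\in J}\Big(\mu_j-\frac1n\Big)^2+\kappa\Lambda(\Sigma_J)
\ge\frac{t^2}M-\frac{4t}n+\frac{2|J|}{n^2}=\frac{v+o(1)}m .
$$
Also $\|\nabla_JH\|\le4\sqrt{K/m}\,\|Ag\|+2\|g\|/n$. The conditional Poincaré inequality and Jensen's inequality give $\mathbb E\sigma^4\le CK^2/m^2$.

Fix $\eta\in(0,1)$ and put $\sigma_0^2=(1-\eta)v/m$. By Cauchy–Schwarz, for some constant $\gamma>0$ and all large $m$,
$$
\Pr(\sigma\ge\sigma_0)\ge\frac{(\mathbb E\sigma^2-\sigma_0^2)^2}{\mathbb E\sigma^4}\ge\frac\gamma{K^2}=e^{-o(q)} .
$$

*Step 3: conditional tails.* Fix $g_I$ with $\sigma\ge\sigma_0$. As a function of $g_J$, $H$ has a $b$-Lipschitz gradient with $b=4K/m+2/n$. For $z=\epsilon'/\sigma_0$ we have $zb/\sigma=O(\epsilon K)\to0$, uniformly over such $g_I$.

Whatever the conditional mean is, a deviation from it of more than $z\sigma$ in one of the two directions forces $|H|>\epsilon'$. Lemma 3(ii) and Step 2 give
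$$
\Pr(|H|>\epsilon')\ge\exp\left(-\frac{(1+o(1))q}{2(1-\eta)v}\right).
$$
For small $\eta$ this contradicts (5). $\square$

**Proof of Corollary 1.** Sufficiency follows from Theorem 2 and a union bound, since $2v(0)=10-16/\pi$.

For necessity, suppose that a width at most $c\epsilon^{-2}\log(N/\delta)$ suffices, where $0<c<2v(0)$. Add zero rows to reach the integer part of this value, and take $n=m^2$. Any fixed matrix preserves $N$ independent uniform inputs with probability at most $(1-\delta^*)^N$. Thus $(1-\delta^*)^N\ge1-\delta$, which implies $\delta^*\le2\delta/N$. But Theorem 2 gives $\delta^*=(\delta/N)^{c/(2v(0))+o(1)}$, a contradiction. $\square$

**Proof of Theorem 3.** For $s\in[0,1]$, let
$$
\xi_s(t)=2(1+s)t^2+(1-s)\sum_{k\ge3}c_kt^k .
$$
If $y,y'$ are standard Gaussians with correlation $t$, then $\sum_kc_kt^k=\mathbb E\,\omega(y)\omega(y')$. Its second derivative is $\mathbb E\,\omega''(y)\omega''(y')=\frac8\pi\arcsin t$. Hence
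$$
\xi_s''(t)=4+4s+(1-s)\frac8\pi\arcsin t\ge\xi_0''(t)\quad\text{on }[0,1],
$$
and consequently
$$
\mathcal E(\xi_s)\ge\mathcal E(\xi_0)=\sqrt{C_\infty}. \tag{6}
$$

*Parts (i) and (iii).* Put $\psi(y)=2\,\mathrm{ReLU}(y)^2$, and identify the subspace with $\mathbb R^d$. For centered He initialization,
$$
F_R(x)=\frac1{m-1}\sum_{i=1}^m\psi(\langle g_i-\bar g,x\rangle),
$$
where the $g_i$ are independent standard Gaussian vectors with sample mean $\bar g$. The function $\psi'$ is Lipschitz and has Gaussian mean $\sqrt{8/\pi}$. For fixed $d$, Taylor expansion and the uniform law of large numbers give, uniformly on $S^{d-1}$,
$$
\sqrt m\,(F_R(x)-1)=\frac1{\sqrt m}\sum_i\Big(\psi(\langle g_i,x\rangle)-1-\sqrt{8/\pi}\,\langle g_i,x\rangle\Big)+o_P(1).
$$
The summands are Lipschitz in $x$ with a square-integrable Lipschitz constant. The process therefore converges in law in the supremum norm (van der Vaart, 1998, Example 19.7). Its limit is $Z_{\xi_0}$, and (F5) proves (i).

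For He initialization the linear term is not subtracted, and the limiting covariance is $\xi_0(t)+8t/\pi$. We have $\xi_0''\le8$ and $\int_0^1(8-\xi_0'')=8/\pi$. Since $\phi\le\phi(0)$, the bracket in (F5) is at least $\int_0^1(8\phi+1/\phi)\ge2\sqrt8$. Equality holds for $\phi=1/\sqrt8$. So $\mathcal E^2=8$, which proves (iii).

*Part (ii).* Fix $d$, and suppose that initializations succeed along a sequence $\epsilon\to0$. Test them on the range of an $n\times d$ standard Gaussian matrix $\Gamma$, and fix $R$ by averaging. Since $n\ge m^2$, we have $\|\Gamma^T\Gamma/n-I\|=o_P(\epsilon)$. Thus the process
$$
X(x)=\sqrt m\,(f(\Gamma x)-1)
$$
satisfies $\max_{S^{d-1}}|X|\le\sqrt{cd}+o(1)$ with probability at least $1-\delta-o(1)$.

Applying (F1) to $X(x)+X(-x)$ gives $\operatorname{tr}\Sigma\to1$ and $m\sum_j\mu_j^2=O(1)$. Let $\tau(K)=\sum_{\mu_j>K/m}\mu_j$. Since $\int_0^\infty\tau(K)\,dK=m\sum_j\mu_j^2$, there is $K\in[1,m^{1/4}]$ with $K\tau(K)=O(1/\log m)$. Put $I=\{j:\mu_j>K/m\}$, let $J$ be its complement, and decompose
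$$
f=\mathbb E[f\mid g_I]+f_J+f_{IJ},\qquad f_J=\mathbb E[f\mid g_J]-\mathbb Ef .
$$
The term $f_{IJ}$ consists of the Hermite monomials that involve both blocks. Hence
$$
\mathbb Ef_{IJ}^2\le\mathbb E\|\nabla_I\nabla_Jf\|_F^2\le16\|A_I\|_F^2\|A_J\|^2\le\frac{16K\tau(K)}m=o(1/m).
$$
At each $x$ we therefore have $X=X_I+X_J+o_P(1)$, where $X_J(x)=\sqrt m\,f_J(\Gamma x)$ and the process $X_I$ is independent of $X_J$.

The covariance of $X_J$ is $\sum_ka_k\langle x,y\rangle^k$, where $a_k/m$ is the variance of the degree $k$ component of $f_J$. We have $a_2=2m\|\Sigma_J\|_F^2$. Lemma 2 gives $a_k\ge c_k\,m\Lambda(\Sigma_J)-o(1)$ for odd $k\ge3$.

Since $\operatorname{tr}\Sigma_J\to1$, we may pass to a subsequence on which $m\|\Sigma_J\|_F^2\to1+s_0$ with $s_0\ge0$. Put $s=\min(s_0,1)$. Lemma 1(ii) and $\Lambda\ge0$ give $\liminf m\Lambda(\Sigma_J)\ge1-s$. So each $\liminf a_k$ is at least the corresponding coefficient of $\xi_s$.

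Every fixed linear combination of values of $X_J$ has a gradient in $\Gamma$ with Lipschitz constant $O(K/\sqrt m)\to0$. The variance of $X_J(x)$ is bounded. Otherwise Lemma 3(i) and independence would force $\Pr(|X(x)|\le\sqrt{cd}+1)\to0$ along a subsequence.

On any finite set of points, Lemma 3(i) and the Cramér–Wold device now give a subsequential Gaussian limit of $X_J$. Its covariance dominates that of $Z_{\xi_s}$ in the PSD order. By (F3), neither the excess covariance nor $X_I$ can increase the probability of a centered cube. Letting the finite set increase to a dense subset of the sphere gives
$$
\Pr\big(\max|Z_{\xi_s}|\le\sqrt{cd}\big)\ge1-\delta .
$$

Suppose this happens for infinitely many $d$, with $s=s_d$. Pass to a subsequence with $s_d\to s_*$. We can write $Z_{\xi_s}=\sqrt{1+s}\,Z_{\rm even}+\sqrt{1-s}\,Z_{\rm odd}$, where both processes have supremum norm $O_P(\sqrt d)$. So replacing $s_d$ by $s_*$ changes the maximum by $o_P(\sqrt d)$. Fact (F5) and (6) yield $c\ge\mathcal E(\xi_{s_*})^2\ge C_\infty$. $\square$

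**Proof of Theorem 4.** *Step 1: moments of one layer.* Fix a nonzero square matrix, scaled so that $\operatorname{tr}\Sigma=1$. Let $Y=F_R(u)$ for uniform $u$, and let $\sigma^2=\operatorname{Var}Y$. Lemmas 2 and 1(ii), together with $\|\Sigma\|_F^2\ge1/n$, give
$$
\frac{n+2}n\sigma^2=\operatorname{Var}H\ge(2-\kappa)\|\Sigma\|_F^2-\frac{2-2\kappa}n\ge\kappa\|\Sigma\|_F^2 .
$$
In particular $\sigma^2\ge\kappa/(n+2)$.

Next, $\|\nabla^2H\|_F\le4\|\Sigma\|_F+2/\sqrt n\le6\|\Sigma\|_F$. Also $\|\mathbb E\nabla H\|^2\le\operatorname{Var}H$, because the left side is the variance of the degree one component. Applying (F2) to $H$ and then to $\nabla H$ gives $\mathbb EH^4\le C(\operatorname{Var}H)^2$. Since $H=(\|g\|^2/n)(Y-1)$ with independent factors,
$$
\mathbb E(Y-1)^4\le C\sigma^4 .
$$

*Step 2: products of small fluctuations.* Let $Y_l$ be independent variables of this form, with $\max_l\sigma_l\to0$ and $\sum_l\sigma_l^2\to\kappa T$. Step 1 gives $\sum\mathbb E|Y_l-1|^3\to0$ and $\operatorname{Var}\sum(Y_l-1)^2\to0$. Expanding the logarithm and applying Lyapunov's theorem gives
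$$
\sum_l\log Y_l\to\mathcal N(-\kappa T/2,\kappa T)\quad\text{in law}.
$$
By Theorem 1, this applies to centered orthogonal layers. The stated gain cancels the mean, which proves attainment.

*Step 3: arbitrary layers.* By isotropy, we may insert an independent Haar matrix before each layer and condition on the $W^l$. A zero layer makes success impossible. Otherwise $\log(\|h^L\|^2/\|x\|^2)$ is distributed as a constant plus $\sum_l\log Y_l$, with independent $Y_l$ as in Step 1. It suffices to bound $Q_{2a}(\sum\log Y_l)$ for every deterministic sequence of matrices. Call a layer *rough* if $\sigma_l>n^{-1/8}$.

Suppose there are fewer than $\sqrt n$ rough layers. The others have total variance at least $\kappa T-o(1)$, so some subset of them has total variance tending to $\kappa T$. Step 2 applies to this subset. Adding the remaining independent terms cannot increase $Q_{2a}$, and the claimed bound follows.

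Suppose instead that there are at least $\sqrt n$ rough layers, and put $\theta=n^{-1/8}/4$. For a rough layer and an independent copy $\tilde Y_l$, Step 1 and Paley–Zygmund give $\Pr(|Y_l-\tilde Y_l|>\sigma_l)\ge\gamma$ for an absolute constant $\gamma>0$.

If $\log Y_l\in[y,y+\theta]$ with probability $Q>1/2$, then $e^y<2$ by Markov's inequality. The corresponding interval for $Y_l$ has length at most $4\theta<\sigma_l$, so $Q^2\le1-\gamma$. Thus $Q_\theta(\log Y_l)$ is bounded away from $1$.

Replace any value $-\infty$ by an independent uniform variable on a sufficiently long interval. This keeps $Q_\theta$ bounded away from $1$ and cannot decrease the probability that the sum lies in a given finite interval. Fact (F4) gives $Q_\theta(\sum\log Y_l)=O(n^{-1/4})$. Covering an interval of length $2a$ gives $Q_{2a}=O(n^{-1/8})\to0$. $\square$

### A.2 Proofs for Backward Pass

**Proof of Theorem 5.** Fix $R$, let $D=\operatorname{diag}\mathbf 1(Ag>0)$, and let $g'$ be an independent copy of $g$. The matrices $A^TD$ and $DA$ have the same singular values. Hence (2) holds for $Y'$ with $f$ replaced by
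$$
f'=2\|DAg'\|^2=\|Ag'\|^2+\sum_i\operatorname{sign}((Ag)_i)\,(Ag')_i^2 .
$$
The second term has mean zero given $g'$. The Gaussian sign correlation formula therefore gives
$$
\operatorname{Var}f'=2\|\Sigma\|_F^2+\sum_{i,j}w_iw_j(1+2\rho_{ij}^2)\frac2\pi\arcsin\rho_{ij}. \tag{7}
$$
The function $(1+2t^2)\frac2\pi\arcsin t$ is an odd power series with nonnegative coefficients. They sum to $3$, and the linear coefficient is $2/\pi$. The linear term in (7) is nonnegative because $\rho$ is PSD. Applying Lemma 1(i) to each higher power gives
$$
\operatorname{Var}f'\ge2\|\Sigma\|_F^2+\kappa'\Lambda(\Sigma).
$$

Now average over $R$, and put $a=n\,\mathbb E\|\Sigma\|_F^2$ and $b=n\,\mathbb E\Lambda(\Sigma)$. Since $\mathbb E(\operatorname{tr}\Sigma)^2\ge1$, equation (2) yields
$$
(n+2)\operatorname{Var}Y\ge2(a-1)+\kappa b,\qquad
(n+2)\operatorname{Var}Y'\ge2(a-1)+\kappa'b .
$$
We have $a\ge1$ and $b\ge0$, and Lemma 1(ii) gives $a+b\ge2$. Taking $s=\min(a-1,1)$ gives $b\ge1-s$, which proves both lower bounds.

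For attainment, give every row $w_i=1/n$. Use $\lfloor sn/2\rfloor$ mirrored pairs on mutually orthogonal lines. Place the other rows at the vertices of a centered regular simplex orthogonal to those lines. A single leftover row may point in any orthogonal direction. Finally, apply a Haar rotation to the input.

Then $n\|\Sigma\|_F^2\to1+s$. The pairs contribute nothing to the odd parts of (3) and (7). The simplex contributes $((1-s)\kappa+o(1))/n$ to the first and $((1-s)\kappa'+o(1))/n$ to the second. Equation (2) gives both limits. $\square$
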